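\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Yy}{\mathcal{Y}}

\title{A Short Proof of the Policy Gradient Formula for\\ Dynamic Convex Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the policy gradient theorem of Coache and Jaimungal for dynamic convex risk measures. One saddle-point inequality and a countability argument replace the envelope theorem. The proof works on arbitrary state and action spaces, and uses no convexity, compactness, equidifferentiability or constraint qualification. Read as a statement about every policy parameter, the theorem is false, already for the conditional value-at-risk. We prove that, wherever its terms exist, the formula holds for all saddle-points at once, except on countably many Lipschitz hypersurfaces. Examples show that neither qualification can be removed. Separately, we give conditions under which the terms exist almost everywhere.
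\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning $\cdot$ Dynamic Risk Measures $\cdot$ Policy Gradient $\cdot$ Envelope Theorem

\section{Introduction}

Policy gradient methods in reinforcement learning (RL) improve a strategy by differentiating its value with respect to its parameters. For a risk-neutral agent, the value is an expectation and can be differentiated directly. For an agent who uses a \emph{dynamic convex risk measure}, the value at each period solves a constrained maximization over distortions of the transition law, and the constraints move with the policy.

The main theorem of \citet[Section 5, ``Gradient of $V$'']{coache2024} states that the gradient of this value equals the gradient of the Lagrangian at any saddle-point. Its proof rests on the saddle-point envelope theorem of \citet{milgrom2002}, which follows both the optimal distortion and the Lagrange multipliers as the parameter moves. We observe that the distortion need not be followed. Only the multipliers have to move, and they are finitely many numbers that enter the Lagrangian linearly.

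The statement needs one correction. The envelope theorem yields an integral identity, which determines a derivative only almost everywhere. The formula can indeed fail at individual parameters, so we do not claim it at every parameter.

We make three contributions: (i) we prove the formula from scratch under the original assumptions, for every saddle-point at which its terms exist, outside countably many Lipschitz hypersurfaces; (ii) we give conditions for the existence of the gradient, which the original statement presupposes, and for regular finite models we determine exactly where the formula holds; and (iii) we show by examples that the qualifications in (i) are necessary.

Section~\ref{sec:related} reviews earlier proofs and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:gradient} contains the theorem and its entire proof. Sections~\ref{sec:existence} and~\ref{sec:examples} treat (ii) and (iii), on which that proof does not rely, and Section~\ref{sec:discussion} concludes.

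\section{Related Work}\label{sec:related}

For coherent risk measures, the formula is due to \citet{tamar2015}. Their proof, its exposition by \citet{huang2021}, and the convex extension by \citet{coache2024} all invoke \citet{milgrom2002}.

Theorem 4 of \citet{milgrom2002} is the closest antecedent of our argument, and we borrow two ideas from its proof: crossing the saddle-points at two parameters, and discarding isolated points by countability. That proof squeezes an increment of the value between two increments of the Lagrangian, one of which is taken at a moving maximizer. It concerns a scalar parameter and one selection of saddle-points. It assumes second countable choice sets, equidifferentiability, and a derivative that is separately continuous and integrably bounded over the choice sets. We keep only the increment at the fixed maximizer, and so need no regularity in the distortion and no bound on the multipliers. For vector parameters we use the classical cone argument from the theory of contingents \citep[Chapter IX]{saks1937}.

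Other works also address non-unique solutions. \citet{marimon2021} study envelope theorems without differentiability, and \citet{hafsi2026} derive directional policy derivatives under Wasserstein ambiguity. \citet{ramadan2026} use a one-sided bound to obtain subgradients under Slater's condition when the primal or the dual solution is unique. \citet{bolte2026} obtain the Lagrangian formula almost everywhere for finite-dimensional definable programs under a constraint qualification. They use o-minimal geometry, and their result also covers multipliers that do not come from saddle-points.

\section{Problem Setup}\label{sec:setup}

Consider a Markov decision process with measurable state and action spaces $\mathcal S$ and $\mathcal A$, cost $c(s,a,s')$, and periods $t=0,\dots,T-1$. The policy has a density $\pi^\theta(a|s)$ with respect to a fixed measure, where $\theta$ ranges over an open convex set $\Theta\subseteq\RR^d$. Given a period $t$ and a state $s$, we write $\PP^\theta$ for the law of the action and next state $(a,s')$, and $\E^\theta$ for its expectation. Let $1/p+1/q=1$, and let $\Xx$ be the set of nonnegative elements of $\Ll_q(\PP^\theta)$.

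The one-step risk measures $\rho_t$ are real-valued, monotone, translation invariant and convex, with $\rho_t(0)=0$. The \emph{value function} is given by $V_T:=0$ and
\begin{equation}\label{eq:dpe}
V_t(s;\theta)=\rho_t\big(Z^\theta\,\big|\,s\big)
=\sup_{\xi\in\Uu(\PP^\theta)}\Big\{\E^\theta[\xi Z^\theta]-\rho_t^*(\xi;\theta)\Big\},
\qquad Z^\theta:=c(s,a,s')+V_{t+1}(s';\theta)\in\Ll_p(\PP^\theta).
\end{equation}
The penalty $\rho_t^*$ is defined on $\Xx\times\Theta$, with values in $(-\infty,\infty]$. For instance, it is zero in the coherent case, and $\beta\,\E^\theta[\xi\log\xi]$ in the entropic case. The next two assumptions come from \citet{coache2024}.

\begin{assumption}\label{as:envelope}
There are finite sets $\Ee,\Ii$ and real-valued functions $g_e$, affine in $\xi$, and $f_i$, convex in $\xi$, such that
\[
\Uu(\PP^\theta)=\big\{\xi\in\Xx:\ \E^\theta[\xi]=1,\ \ g_e(\xi,\PP^\theta)=0\ (e\in\Ee),\ \ f_i(\xi,\PP^\theta)\le0\ (i\in\Ii)\big\}.
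\]
\end{assumption}

\begin{assumption}\label{as:policy}
The policy is differentiable in $\theta$, and there is $K>0$ such that $|\nabla_\theta\log\pi^\theta(a|s)|\le K$ whenever $\pi^\theta(a|s)>0$.
\end{assumption}

The original form of Assumption~\ref{as:envelope} also requires the constraints to be twice differentiable in the law, with bounded first derivatives. We only need the derivatives that appear in the formula.

By Assumption~\ref{as:policy}, $\log\pi^\theta(a|s)$ is $K$-Lipschitz along a segment as long as the density is positive, so a positive density never reaches zero. Hence the laws $\PP^\theta$ are equivalent with bounded likelihood ratios, and the spaces $\Ll_p$ and $\Xx$ do not depend on $\theta$. Moreover, $r_h:=\pi^{\theta+h}(a|s)/\pi^\theta(a|s)$ lies in $[e^{-K|h|},e^{K|h|}]$, so
\begin{equation}\label{eq:ratio}
1-K|h|\le r_h\le 1+2K|h| \qquad\text{when } K|h|\le1 .
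\end{equation}

We collect the multipliers in $y=(\lambda,\lambda^\Ee,\lambda^\Ii)\in\Yy:=\RR\times\RR^\Ee\times\RR_+^\Ii\subseteq\RR^m$, and the constraints in the vector
$G^\theta(\xi):=\big(\E^\theta[\xi]-1,\,(g_e(\xi,\PP^\theta))_e,\,(f_i(\xi,\PP^\theta))_i\big)$.
The Lagrangian of \eqref{eq:dpe} is
\[
L^\theta(\xi,y):=\E^\theta[\xi Z^\theta]-\rho^*_t(\xi;\theta)-y\cdot G^\theta(\xi).
\]
A pair $(\xi^*,y^*)\in\Xx\times\Yy$ is a \emph{saddle-point at $\theta$} if $L^\theta(\xi,y^*)\le L^\theta(\xi^*,y^*)\le L^\theta(\xi^*,y)$ for all $(\xi,y)\in\Xx\times\Yy$. The formula to be proved is
\begin{equation}\label{eq:formula}
\begin{split}
\nabla_\theta V_t(s;\theta)
&=\E^\theta\Big[\xi^*\Big(\big(c(s,a,s')+V_{t+1}(s';\theta)-\lambda^*\big)\nabla_\theta\log\pi^\theta(a|s)+\nabla_\theta V_{t+1}(s';\theta)\Big)\Big]\\
&\quad-\nabla_\theta\rho_t^*(\xi^*;\theta)
-\sum_{e\in\Ee}\lambda^{*,\Ee}(e)\nabla_\theta g_e(\xi^*,\PP^\theta)
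-\sum_{i\in\Ii}\lambda^{*,\Ii}(i)\nabla_\theta f_i(\xi^*,\PP^\theta).
\end{split}
\end{equation}
Since $V_T=0$, this includes the separate formula of \citet{coache2024} for the last period.

\begin{definition}\label{def:exist}
We say that \emph{the terms of \eqref{eq:formula} exist} if
\begin{itemize}
\item[(D1)] with $\xi^*$ held fixed, the penalty and the functions $g_e,f_i$ are differentiable at $\theta$; and
\item[(D2)] $V_t(s;\cdot)$ and, almost surely, $V_{t+1}(s';\cdot)$ are differentiable at $\theta$, and $|Z^{\theta+h}-Z^\theta|\le D|h|$ for some $D\in\Ll_p$ and all small $h$.
\end{itemize}
\end{definition}

The bound in (D2) lets $\nabla_\theta V_{t+1}$ pass under the expectation, as it does in the original derivation. It follows from differentiability when $s$ has finitely many successors.

\begin{definition}\label{def:thin}
A set $A\subseteq\RR^d$ is \emph{flat} if, for some unit vector $u$, we have $|u\cdot(\theta'-\theta)|\le\frac12|\theta'-\theta|$ for all $\theta,\theta'\in A$. A countable union of flat sets is \emph{thin}.
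\end{definition}

A flat set is a Lipschitz graph over a subset of $u^\perp$. Its closure meets each line parallel to $u$ at most once. Thin sets are therefore Lebesgue null, and countable when $d=1$.

\section{Gradient Formula}\label{sec:gradient}

\begin{theorem}[Gradient of $V$]\label{thm:main}
Under Assumptions~\ref{as:envelope} and~\ref{as:policy}, for each period $t$ and state $s$ there is a thin set $N$ with the following property. For every $\theta\in\Theta\setminus N$, formula \eqref{eq:formula} holds at every saddle-point for which its terms exist.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $V(\theta)$ for $V_t(s;\theta)$. The infimum of $L^\theta(\xi,\cdot)$ is the objective in \eqref{eq:dpe} if $\xi\in\Uu(\PP^\theta)$, and $-\infty$ otherwise. So a saddle-point $(\xi^*,y^*)$ at $\theta$ has value $V(\theta)$, and $\xi^*\in\Uu(\PP^\theta)$. Let $\Gamma\subseteq\RR^{d+m}$ be the set of pairs $(\theta',y')$ such that $y'$ is the multiplier of some saddle-point at $\theta'$. If $(\theta+h,y')\in\Gamma$, then $V(\theta+h)\ge L^{\theta+h}(\xi^*,y')$ and $V(\theta)\le L^\theta(\xi^*,y')$. Hence
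\begin{equation}\label{eq:key}
V(\theta+h)-V(\theta)\ \ge\ L^{\theta+h}(\xi^*,y')-L^\theta(\xi^*,y').
\end{equation}

Suppose the terms of \eqref{eq:formula} exist. Its right-hand side $R$ is the gradient of $L^{\theta+h}(\xi^*,y^*)$ at $h=0$. Indeed, the two expectations in the Lagrangian combine into $\E^\theta[\xi^*r_h(Z^{\theta+h}-\lambda^*)]$, and $r_h$ has gradient $\nabla_\theta\log\pi^\theta$ at $h=0$. The product rule applies under the expectation because, by \eqref{eq:ratio}, the difference quotients are dominated by $\xi^*(2K|Z^\theta-\lambda^*|+3D)\in\Ll_1$. Replacing $y^*$ by $y'$ changes the increment of the Lagrangian by $(y^*-y')\cdot\big(G^{\theta+h}(\xi^*)-G^\theta(\xi^*)\big)=O(|y'-y^*|\,|h|)$. With $w:=R-\nabla V(\theta)$, inequality \eqref{eq:key} thus gives
\begin{equation}\label{eq:cone}
w\cdot h\le o(|h|)\qquad\text{as }(\theta+h,y')\to(\theta,y^*)\text{ in }\Gamma .
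\end{equation}

Let $N$ be the set of $\theta$ at which $w\ne0$ for some such saddle-point, and fix one for each $\theta\in N$. From a fixed countable dense subset of the unit sphere, pick $u$ within $1/4$ of $w/|w|$. By \eqref{eq:cone}, there is an open ball $B\ni(\theta,y^*)$ with rational center and radius such that
\begin{equation}\label{eq:label}
u\cdot(\theta'-\theta)\le\tfrac12|\theta'-\theta|\qquad\text{for all }(\theta',y')\in\Gamma\cap B .
\end{equation}
Label $\theta$ by $(u,B)$. Two points with the same label both lie, with their multipliers, in $\Gamma\cap B$, so \eqref{eq:label} applies to them in both orders. The points with a given label therefore form a flat set. There are countably many labels, so $N$ is thin.
\end{proof}

The proof uses nothing about $\Xx$ except that it is a fixed set of nonnegative elements of $\Ll_q$. Constraints that do not involve $\theta$, such as the bound $\xi\le1/\alpha$ for the conditional value-at-risk (CVaR), may thus be placed in $\Xx$, however many there are.

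\section{Existence of the Gradient}\label{sec:existence}

Condition (D1) concerns the data of the problem, while (D2) concerns its solution. Section~\ref{ex:cantor} shows that the original assumptions do not imply (D2), even almost everywhere. We give two sufficient conditions. The first covers the expectation, the CVaR and the penalized CVaR used by \citet{coache2024}. The second consists of uniform bounds like those required by the envelope theorem.

\begin{proposition}[Differentiability of $V$]\label{prop:lip}
Let Assumptions~\ref{as:envelope} and~\ref{as:policy} hold, and let $c$ be bounded. Suppose that either
\begin{itemize}
\item[(a)] each $\rho_t(\cdot\,|\,s)$ applies a law-invariant convex risk measure $\rho$, defined on an atomless probability space and independent of $\theta$, to the law of its argument; or
\item[(b)] there is $M$ such that, for all $t,s,\theta$, some saddle-point has $|y^*|\le M$, and at its $\xi^*$ the penalty and the functions $g_e,f_i$ are $M$-Lipschitz on $\Theta$.
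\end{itemize}
Then $V_t(s;\cdot)$ is Lipschitz, uniformly in $s$. For each $t,s$ and almost every $\theta$, (D2) holds, and \eqref{eq:formula} holds at every saddle-point satisfying (D1).
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Monotonicity and translation invariance give $|Z^\theta|\le C:=T\sup|c|$. Assume by backward induction that every $V_{t+1}(s';\cdot)$ is $\ell$-Lipschitz. By symmetry and the convexity of $\Theta$, it suffices to bound $V(\theta)-V(\theta+h)$ from above by a constant times $|h|$ when $0<K|h|\le1$.

In case (a), we use an averaging argument familiar from the study of law invariance and the convex order \citep[see][Chapter 4]{follmer2016}. Let $n:=\lfloor 1/(K|h|)\rfloor$, so that $K|h|\le1/n\le2K|h|$. By \eqref{eq:ratio}, $\PP^{\theta+h}=(1-\frac1n)\PP^\theta+\frac1nQ$ for a probability measure $Q$. Take independent $X,W,U$, where $X$ and $W$ have the laws of $Z^\theta$ under $\PP^\theta$ and $Q$, and $U$ is uniform on $\{1,\dots,n\}$. Let $X_k$ equal $W$ if $U=k$, and $X$ otherwise. Each $X_k$ has the law of $Z^\theta$ under $\PP^{\theta+h}$, and their average is $X+(W-X)/n$. Therefore
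\[
V(\theta)-4CK|h|\ \le\ \rho\Big(X-\frac{2C}{n}\Big)\ \le\ \rho\Big(\frac1n\sum_{k}X_k\Big)\ \le\ \rho(X_1)\ \le\ V(\theta+h)+\ell|h| .
\]

In case (b), apply \eqref{eq:key} to the given saddle-points at $\theta$ and $\theta+h$. The expectations contribute
\[
\E^\theta\Big[\xi^*\Big((r_h-1)(Z^{\theta+h}-\lambda')+Z^{\theta+h}-Z^\theta\Big)\Big]\ \ge\ -\big(2K(C+M)+\ell\big)|h| ,
\]
because $\E^\theta[\xi^*]=1$. The other terms contribute at least $-(M+mM^2)|h|$. This completes the induction.

By Rademacher's theorem, a Lipschitz function on $\Theta$ is differentiable almost everywhere. The set of $(s',\theta)$ at which $V_{t+1}$ is differentiable in $\theta$ is measurable, since by continuity it can be described with rational increments. By Fubini's theorem and the equivalence of the laws $\PP^\theta$, (D2) holds with $D=\ell$ for almost every $\theta$. Theorem~\ref{thm:main} gives the last claim.
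\end{proof}

The original proof works with sums and appeals to Slater's condition. For finite models of this kind, we can also decide the formula at each given parameter. Part (ii) below uses the classical two-sided argument \citep[compare][Theorem 5]{milgrom2002}, which we include for completeness.

\begin{corollary}[Finite models]\label{cor:finite}
Let Assumptions~\ref{as:envelope} and~\ref{as:policy} hold with $\mathcal S$ and $\mathcal A$ finite. Suppose the penalty is finite and convex in $\xi$, and that $\rho_t^*,g_e,f_i$ and their $\theta$-gradients are continuous in $(\xi,\theta)$. Suppose also that, for all $t,s,\theta$, the affine functions $\E^\theta[\xi]-1$ and $g_e$, $e\in\Ee$, are linearly independent, and some $\bar\xi>0$ in $\Uu(\PP^\theta)$ has $f_i(\bar\xi,\PP^\theta)<0$ for all $i$.
\begin{itemize}
\item[(i)] For almost every $\theta$, \eqref{eq:formula} holds for all periods, states and saddle-points.
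\item[(ii)] Let every $V_{t+1}(s';\cdot)$ be differentiable at a given $\theta$. Then $V_t(s;\cdot)$ is differentiable at $\theta$ and satisfies \eqref{eq:formula} at every saddle-point if and only if the right-hand side is the same at all saddle-points.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The supremum in \eqref{eq:dpe} is attained by compactness, and a solvable convex program satisfying Slater's condition has a saddle-point \citep[Theorems 28.2 and 28.3]{rockafellar1970}.

Let $(\xi_n,y_n)$ be saddle-points at $\theta_n\to\theta\in\Theta$. The $\xi_n$ are bounded because $\E^{\theta_n}[\xi_n]=1$. Suppose that, along a subsequence, $|y_n|\to\infty$ and $y_n/|y_n|\to\bar y$. Dividing $L^{\theta_n}(\xi,y_n)\le V(\theta_n)$ by $|y_n|$ gives $\bar y\cdot G^\theta(\xi)\ge0$ for all $\xi\ge0$. Taking $\xi=\bar\xi$ shows $\bar\lambda^\Ii=0$. Then $\bar y\cdot G^\theta$ is affine, nonnegative, and zero at an interior point, so it vanishes identically. This contradicts linear independence. Saddle-points are thus locally bounded, so Proposition~\ref{prop:lip}(b) applies on every ball with closure in $\Theta$. This proves (i).

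In (ii), necessity is clear. For sufficiency, let $R$ be the common value and $h_n:=\theta_n-\theta$. Along a subsequence, $(\xi_n,y_n)$ converges to a pair $(\xi^*,y^*)$, which is a saddle-point at $\theta$ by continuity. Applying \eqref{eq:key} in both orders gives
\[
L^{\theta_n}(\xi^*,y_n)-L^\theta(\xi^*,y_n)\ \le\ V(\theta_n)-V(\theta)\ \le\ L^{\theta_n}(\xi_n,y^*)-L^\theta(\xi_n,y^*).
\]
The left side is $R\cdot h_n+o(|h_n|)$, as in Theorem~\ref{thm:main}. So is the right side: the expectations are finite sums linear in $\xi_n$, and the mean value theorem applies to the other terms. As the sequence $\theta_n\to\theta$ was arbitrary, $\nabla V(\theta)=R$.
\end{proof}

\section{Examples}\label{sec:examples}

In all three examples, $\Theta=(\frac14,\frac34)$, the penalty is zero, and the action determines the next state. The assumptions of \citet{coache2024} hold, including the smoothness of the constraints.

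\subsection{Conditional Value-at-Risk Example}\label{ex:cvar}

Let $T=1$. The agent takes action $1$, at cost $1$, with probability $\theta$, and otherwise action $0$, at cost $0$. The constraints $\xi(a)\le2$ give the CVaR at level $\frac12$, so $V_0=\min\{2\theta,1\}$. This has no derivative at $\theta=\frac12$. The statement for every $\theta$ is therefore false.

\subsection{Total Variation Example}\label{ex:tv}

Let $T=2$ and $\delta:=\theta-\frac12$. In the first period, actions $0,1,2$ cost nothing, have probabilities $1-\theta,\frac\theta2,\frac\theta2$, and lead to three distinct states. The last period is risk-neutral, with two actions of probabilities $\theta$ and $1-\theta$. Their costs in the three states are $(0,0)$, $(\frac32,\frac12)$ and $(\frac12,\frac32)$. Thus $Z^\theta=(0,1+\delta,1-\delta)$ in the first period, where we impose
\[
\E^\theta[\xi\mathbf 1_A]-\PP^\theta(A)-\tfrac12\le0,\qquad A\subseteq\{0,1,2\}.
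\]
These constraints allow a mass of $\frac12$ to be moved. It is optimal to move it to the costliest action, taking it from action $0$ first. Hence
\[
V_0=(1-|\delta|)\min\{1+\delta,1\}+|\delta|\big(\tfrac32+\delta\big)=1+\tfrac\delta2+\max\{\delta,0\}^2,
\]
which is continuously differentiable, with derivative $\frac12$ at $\delta=0$.

At $\delta=0$, take $\lambda^*=1$ and $\lambda^{*,\Ii}=0$. Then $L^\theta(\xi,y^*)=1-\xi(0)/2$, so the feasible distortion $\xi^*=(0,2,2)$ completes a saddle-point. The right-hand side of \eqref{eq:formula} is $\frac12-\frac12=0$. The set $N$ is therefore needed even when all terms exist everywhere and Slater's condition holds (with $\bar\xi=1$). \citet[Example 2.7]{bolte2026} exhibit the same phenomenon in a nonconvex program.

\subsection{Degenerate Constraint Example}\label{ex:cantor}

Let $F\subset\Theta$ be compact, nowhere dense and of positive measure. Let $\varphi$ be a smooth function with bounded derivative and zero set $F$. In Section~\ref{ex:cvar}, replace the CVaR constraints by
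\[
g(\xi,\PP^\theta)=\varphi\big(\PP^\theta(1)\big)\big(\xi(1)-\xi(0)\big)=0 .
\]
Then $V_0=1$ on $F$ and $V_0=\theta$ off $F$, so $V_0$ is discontinuous at every point of $F$. The existence of the gradient must thus be assumed, as in Theorem~\ref{thm:main}, or derived from further hypotheses, as in Section~\ref{sec:existence}.

\section{Discussion}\label{sec:discussion}

The policy gradient formula follows from inequality \eqref{eq:key}, the product rule, and the countability of rational balls. Since the distortion stays fixed, continuous state and action spaces require no additional compactness argument. We use the finiteness of the constraint sets, and Proposition~\ref{prop:lip} uses bounded costs; relaxing these is a natural next step. A null set of parameters may also contain the optimal policy, so the behavior of actor-critic iterations near $N$ is a separate question.

\end{document}
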